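\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newcommand{\A}{\mathcal{A}}
\newcommand{\uA}{u^{\mathsf A}}
\newcommand{\uP}{u^{\mathsf P}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Rp}{\mathbb{R}^m_+}

\title{The Fine-Grained Complexity of Contract Design\\ Under Approximate Best Responses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A robust contract protects a principal against an agent who may take any action that is less than $\delta$ from optimal. Bacchiocchi et al.\ (2025) showed that, with $n$ actions, an optimal robust contract can be found by solving $O(n^3)$ linear programs. We show that $n(n+1)/2$ programs suffice, and that $n\lceil 2\sqrt\delta/\epsilon\rceil$ suffice for additive error $\epsilon$. We then prove that, under the $\forall\forall\exists$-Orthogonal-Vectors hypothesis, both running times have the optimal exponent of $n$ among all algorithms that are polynomial in the number of outcomes. Finally, we drop the assumption that the principal knows $\delta$. For an arbitrary finite prior on $\delta$, we reach error $\epsilon$ with $n\,2^{O(1/\epsilon)}$ linear programs, and we show that this dependence on $\epsilon$ is optimal under Gap-ETH.
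\end{abstract}

\section{Introduction}

A \emph{hidden-action principal-agent} problem describes a principal who hires an agent and sees the outcome of the work, but not the action behind it. The principal's instrument is a \emph{contract}, which attaches a payment to each outcome. If the agent has $n$ actions and optimizes exactly, an optimal contract is obtained from $n$ linear programs (LPs), one per action \citep{GH83,DRT19}.

Such a contract typically leaves the agent indifferent among several actions, so a small mistake by the agent can be very costly to the principal. \citet{BGCMG25} therefore evaluate a contract by the worst action that is less than $\delta$ from optimal for the agent. Their main theorem (Theorem~4.4) states that an optimal \emph{$\delta$-robust} contract can be computed in polynomial time. Their algorithm solves $n^2(n+1)$ LPs and needs to know the tolerance $\delta$. To our knowledge, no faster algorithm has appeared since.

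In this paper, we give faster algorithms, remove the need to know $\delta$, and prove matching conditional lower bounds.

\subsection{Results and Techniques}

Let $m$ be the number of outcomes and $L$ the bit length of the input numbers. The notation $\widehat O$ hides factors polynomial in $m$ and $L$. One LP takes time $\widehat O(n)$, so the classical algorithm takes time $\widehat O(n^2)$ and that of \citet{BGCMG25} takes time $\widehat O(n^4)$.

\paragraph{Computing Robust Contracts}
For every $\epsilon\ge0$, we compute a contract within $\epsilon$ of the robust optimum with at most
\[
\min\left\{\frac{n(n+1)}2,\; n\left\lceil\frac{2\sqrt\delta}{\epsilon}\right\rceil\right\}
\]
LPs (Theorem~\ref{thm:alg}). The running time is $\widehat O(n^2\min\{n,\lceil\sqrt\delta/\epsilon\rceil\})$. Each LP is indexed by an action and a threshold on social welfare. The analysis is short. Its key step shows that underestimating the correct threshold costs the principal no more than the size of the error, however many actions are misclassified as a result.

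\paragraph{The Computational Price of Robustness}
Under the $\forall\forall\exists$-OV hypothesis of \citet{BC19}, this trade-off is optimal (Theorem~\ref{thm:lb}). For every fixed rational $\delta\in(0,1)$ and every $\eta>0$, there is no exact algorithm with running time $\widehat O(n^{3-\eta})$. More generally, error $\sqrt\delta\,n^{-\kappa}$ with $\kappa\in(0,1]$ cannot be achieved in time $\widehat O(n^{2+\kappa-\eta})$. Under the hypothesis, then, robust contract design is polynomially harder than classical contract design. We also prove unconditionally that the robust objective can require $(1-o(1))n^2/4$ concave pieces, while $n(n+1)/2$ always suffice (Proposition~\ref{pro:pieces}).

\paragraph{Robust Contracts with Unknown Tolerance}
Suppose that $\delta$ is private and drawn from a known prior with $K$ support points. There is now one threshold per support point, and enumerating them takes exponential time. However, the thresholds form a monotone sequence, which can be approximated from below by a coarse staircase. This gives error $\epsilon$ with $n\,2^{O(1/\epsilon)}$ LPs, for every $K$ (Theorem~\ref{thm:eptas}). The problem is $\mathsf{NP}$-hard, and Gap-ETH rules out a dependence of $2^{o(1/\epsilon)}$ (Theorem~\ref{thm:hard}).

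\subsection{Related Works}

\paragraph{Robustness to approximate best responses}
The closest work is \citet{BGCMG25}. We take from it the model and the idea of ordering actions by social welfare in order to linearize the robustness constraints. We also use the device of moving a contract toward the reward vector, which is due to \citet{DRT21} and was applied to robust contracts by \citet{BGCMG25}. The solution concept comes from Stackelberg games \citep{GHWX23} and Bayesian persuasion \citep{YZ24}, where optimization is $\mathsf{NP}$-hard even for a known tolerance. \citet{DLL26} compute linear contracts for combinatorial actions from an approximate best-response oracle, with the non-robust optimum as their benchmark.

\paragraph{Bayesian contract design}
If the agent's costs and outcome distributions are private, an optimal contract is hard to approximate \citep{GSW21,CMG22}. Our results show that a private tolerance also makes the problem hard, but leaves room for an efficient additive approximation scheme.

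\paragraph{Fine-grained complexity}
\citet{BC19} introduced the $\forall\forall\exists$-OV hypothesis to prove a cubic lower bound for polyline simplification. It is the three-set analogue of the Hitting Set hypothesis of \citet{AVW16}, and it is not known to follow from the strong exponential time hypothesis. Gap-ETH is due to \citet{Din16} and \citet{MR17}.

\section{Preliminaries}

We recall the classical model (Section~\ref{sec:model}) and then the robust one (Section~\ref{sec:robust}).

\subsection{Hidden-Action Principal-Agent Problems}\label{sec:model}

There are a set $\A$ of $n$ actions and a set $\Omega$ of $m$ outcomes. Action $a$ has a cost $c_a\in[0,1]$ and induces a distribution $F_a$ on $\Omega$. The principal's rewards are $r\in[0,1]^m$. Some \emph{opt-out} action has zero cost and zero expected reward. Under a contract $p\in\Rp$, action $a$ gives the agent and the principal the utilities
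\[
\uA(p,a):=F_a\cdot p-c_a,\qquad \uP(p,a):=F_a\cdot(r-p).
\]
Their sum $\nu_a:=F_a\cdot r-c_a\in[-1,1]$ is the \emph{welfare} of $a$, and it does not depend on $p$. We write $A(p)$ for the set of maximizers of $\uA(p,\cdot)$, and $[k]:=\{1,\dots,k\}$.

\subsection{Robust Contracts and Their Computation}\label{sec:robust}

For a tolerance $\delta\in(0,1)$, let
\[
A^\delta(p):=\Big\{a\in\A \;\Big|\; \uA(p,a)>\max_{b\in\A}\uA(p,b)-\delta\Big\},
\qquad
\Psi_\delta(p):=\min_{a\in A^\delta(p)}\uP(p,a),
\]
and $\OPT(\delta):=\sup_{p\in\Rp}\Psi_\delta(p)$. Actions outside $A^\delta(p)$ are called \emph{excluded}. For $\epsilon\ge0$, an \emph{$\epsilon$-solution} is a pair $(p,v)$ such that
\[
\Psi_\delta(p)\ge v\ge\OPT(\delta)-\epsilon.
\]

Inputs are rational, and $L\ge\log n$ bounds the bit length of each input number. A contract with $\poly(m,L)$ bits can be evaluated in time $\widehat O(n)$, so asking for $v$ along with $p$ is only a convenience.

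Linear optimization over a rational polyhedron needs a number of steps and separation queries that is polynomial in the dimension and in the bit length of one inequality \citep[Chapter~6]{GLS88}. Separating by a scan of the constraints, we can thus solve an LP with $O(m)$ variables, $n$ constraints and $\poly(m,L)$-bit coefficients in time $\widehat O(n)$.

\section{Computing Optimal Robust Contracts}\label{sec:alg}

This section presents a single algorithm for the exact and the approximate problem.

\subsection{Characterizing Robust Contracts by a Threshold}

For $a\in\A$ and $w\in\mathbb R$, let $\LP_\delta(a,w)$ be the problem of maximizing $v$ over $(p,v)\in\Rp\times\mathbb R$ subject to
\begin{subequations}
\begin{align}
\uA(p,b)&\le\uA(p,a)-\delta &&\forall b\in\A:\ \nu_b\le w,\label{eq:low}\\
\uP(p,b)&\ge v &&\forall b\in\A:\ \nu_b> w.\label{eq:high}
\end{align}
\end{subequations}
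If this LP is feasible, then $\nu_a>w$, so its value is at most $1$. Every choice of $a$ and $w$ is safe.

\begin{lemma}\label{lem:sound}
If $(p,v)$ is feasible for $\LP_\delta(a,w)$, then $\Psi_\delta(p)\ge v$.
\end{lemma}
\begin{proof}
By \eqref{eq:low}, all actions of welfare at most $w$ are excluded. Hence \eqref{eq:high} applies to every action in $A^\delta(p)$.
\end{proof}

For the converse, define the \emph{threshold of a contract} as
\[
w_\delta(p):=\max_{b\in\A}\uA(p,b)+\Psi_\delta(p)-\delta.
\]

\begin{lemma}\label{lem:lip}
Let $p\in\Rp$, $a\in A(p)$ and $s\ge0$. Then $(p,\Psi_\delta(p)-s)$ is feasible for $\LP_\delta(a,w_\delta(p)-s)$.
\end{lemma}
\begin{proof}
Let $w:=w_\delta(p)-s$ and $b\in\A$. If $b\in A^\delta(p)$, then $\uP(p,b)\ge\Psi_\delta(p)$ and $\uA(p,b)>\uA(p,a)-\delta$. Adding these gives $\nu_b>w_\delta(p)\ge w$. So the constraint for $b$ is \eqref{eq:high}, and it holds.

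If $b$ is excluded, the inequality in \eqref{eq:low} holds, which settles the case $\nu_b\le w$. If $\nu_b>w$, the same inequality gives
\[
\uP(p,b)=\nu_b-\uA(p,b)>w-\uA(p,a)+\delta=\Psi_\delta(p)-s.\qedhere
\]
\end{proof}

Only finitely many of the LPs are distinct. The two lemmas therefore also show that $\OPT(\delta)$ is attained.

\subsection{Locating the Threshold}

The threshold of an optimal contract lies in a short window. The proof reuses the perturbation of \citet[Proposition~3.1]{BGCMG25}.

\begin{lemma}\label{lem:window}
If $\Psi_\delta(p)=\OPT(\delta)$ and $a\in A(p)$, then $\nu_a-2\sqrt\delta\le w_\delta(p)\le\nu_a-\delta$.
\end{lemma}
\begin{proof}
We have $w_\delta(p)=\nu_a-\delta-(\uP(p,a)-\Psi_\delta(p))$. The upper bound follows because $a\in A^\delta(p)$. For the lower bound, let $p':=(1-\sqrt\delta)p+\sqrt\delta\,r$. Every action $b$ satisfies
\[
\uA(p',b)=\uA(p,b)+\sqrt\delta\,\uP(p,b),\qquad \uP(p',b)=(1-\sqrt\delta)\,\uP(p,b).
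\]
If $b\in A^\delta(p')$, then $\uA(p',b)>\uA(p',a)-\delta$. Since $\uA(p,b)\le\uA(p,a)$, this forces $\uP(p,b)>\uP(p,a)-\sqrt\delta$. Using $\uP(p,a)\le1$, we conclude that
\[
\Psi_\delta(p)\ge\Psi_\delta(p')\ge(1-\sqrt\delta)\big(\uP(p,a)-\sqrt\delta\big)\ge\uP(p,a)-2\sqrt\delta+\delta.\qedhere
\]
\end{proof}

We search the window either at the points where the LP changes or along a grid:
\begin{align*}
W^0_a&:=\{\nu_a-2\sqrt\delta\}\cup\{\nu_b\mid b\in\A,\ \nu_a-2\sqrt\delta<\nu_b\le\nu_a-\delta\},\\
W^\epsilon_a&:=\{\nu_a-\delta-k\epsilon\mid k=1,\dots,\lceil2\sqrt\delta/\epsilon\rceil\}\qquad(\epsilon>0).
\end{align*}
Thresholds are only compared with welfare values, so the square root can be handled exactly by squaring.

\subsection{Putting All Together}

\begin{algorithm}[!htp]
\caption{Compute an $\epsilon$-solution ($\epsilon\ge0$)}\label{alg:main}
\begin{algorithmic}[1]
\ForAll{$a\in\A$}
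\State $W\gets$ whichever of $W_a^0$ and $W_a^\epsilon$ has fewer elements
\State Solve $\LP_\delta(a,w)$ for every $w\in W$
\EndFor
\State \textbf{return} the solution $(p,v)$ with the largest $v$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Algorithm~\ref{alg:main} returns an $\epsilon$-solution. It solves at most $n(n+1)/2$ LPs, and at most $n\lceil2\sqrt\delta/\epsilon\rceil$ if $\epsilon>0$. Each LP has $m+1$ variables and $n$ constraints besides $p\ge0$. In particular, an optimal $\delta$-robust contract can be computed in time $\widehat O(n^3)$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:sound}, it suffices to show that one of the solved LPs has value at least $\OPT(\delta)-\epsilon$. Fix an optimal contract $p$ and an action $a\in A(p)$.

Suppose that the algorithm uses $W_a^0$. By Lemma~\ref{lem:window}, there is a largest $w\in W_a^0$ with $w\le w_\delta(p)$, and no welfare value lies in $(w,w_\delta(p)]$. So $\LP_\delta(a,w)$ coincides with $\LP_\delta(a,w_\delta(p))$, whose value is at least $\OPT(\delta)$ by Lemma~\ref{lem:lip}. If instead the algorithm uses $W_a^\epsilon$ with $\epsilon>0$, then Lemma~\ref{lem:window} gives a grid point in $[w_\delta(p)-\epsilon,w_\delta(p)]$. Lemma~\ref{lem:lip} then applies with $s\le\epsilon$.

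Finally, $|W_a^0|\le1+|\{b\mid\nu_b<\nu_a\}|$, and so $\sum_a|W_a^0|\le n+\binom n2$. The other bound is immediate.
\end{proof}

\paragraph{Comparison with \citet{BGCMG25}}
Their LPs also fix the worst action in $A^\delta(p)$ and confine the threshold to an interval between consecutive welfare values.\footnote{In Lemma~4.2 and Problem~(6) of their arXiv version, the low-welfare and high-welfare index ranges appear to be interchanged. Our assignment is the one that follows from their Equations~(3)--(5).} Replacing that action by the variable $v$ saves a factor of $n$. Dropping the confinement lets one LP stand in for nearby ones, which we use in the grid search and in Section~\ref{sec:unknown}. On a fixed instance, our exact algorithm solves just $n$ LPs once $\delta$ is small enough, as the classical algorithm does.

\section{The Computational Price of Robustness}\label{sec:lb}

We now show that the remaining gap to the classical problem cannot be closed, under the following assumption.

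\begin{hypothesis}[$\forall\forall\exists$-OV; \citealp{BC19}]\label{hyp:ov}
Given sets $X,Y,Z\subseteq\{0,1\}^d$ of size $n_0$, consider deciding whether for all $x\in X$ and $y\in Y$ there is a $z\in Z$ with $\sum_\ell x_\ell y_\ell z_\ell=0$. For no $\eta>0$ can this be done in time $n_0^{3-\eta}\poly(d)$.
\end{hypothesis}

Given $X$, $Z$ and vectors $y^1,\dots,y^N$, call $(x,j)\in X\times[N]$ a \emph{witness} if $\sum_\ell x_\ell y^j_\ell z_\ell\ge1$ for all $z\in Z$.

\begin{lemma}\label{lem:red}
Let $\delta\in(0,1)$ be rational, let $d\ge2$, let $X,Z\subseteq\{0,1\}^d$ be nonempty, and let $y^1,\dots,y^N\in\{0,1\}^d$. One can construct an instance with $|X|+|Z|+N+2$ actions and $d+3$ outcomes, together with numbers $V$ and
\[
\Gamma>\frac{(1-\delta)^2\sqrt\delta}{10240\,d^2N},
\]
such that $\OPT(\delta)\ge V-\Gamma$ if a witness exists, and $\OPT(\delta)\le V-2\Gamma$ otherwise. Each number in the construction is computable in time polynomial in $d$, $\log N$ and the bit length of $\delta$.
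\end{lemma}

The reduction gives a role to each of the two choices made by Algorithm~\ref{alg:main}. The best response selects $x$. The threshold selects $j$, through a ladder of increasingly harmful actions, similar in spirit to the example of \citet[Proposition~3.2]{BGCMG25}. We tune the ladder so that its $N$ cut points are equally profitable. Each $z$ contributes one more harmful action, which can be excluded cheaply only by paying on an outcome $\ell$ with $x_\ell=y^j_\ell=z_\ell=1$. The gap $\Gamma$ scales as $\sqrt\delta/N$, which matches our grid. Full proofs for this section are in Appendix~\ref{app:lb}.

\begin{theorem}\label{thm:lb}
Assume Hypothesis~\ref{hyp:ov}. Fix rationals $\kappa\in(0,1]$ and $\eta,\bar\delta\in(0,1)$. Let $\delta=\delta(n)\in(0,\bar\delta]$ be a rational with $O(\log n)$ bits, computable in time $O(n)$; for example, a constant. Then no algorithm computes a $(\sqrt\delta\,n^{-\kappa})$-solution of every $n$-action instance in time $\widehat O(n^{2+\kappa-\eta})$. In particular, no algorithm computes a $0$-solution in time $\widehat O(n^{3-\eta})$.
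\end{theorem}

The theorem covers all algorithms that are polynomial in $m$ and $L$, whether or not they use LPs. It does not rule out faster algorithms for a constant number of outcomes. The construction also gives an unconditional statement: our decomposition of $\Psi_\delta$ has optimal size up to a factor $2+o(1)$.

\begin{proposition}\label{pro:pieces}
In every instance, $\Psi_\delta$ is the pointwise maximum of at most $n(n+1)/2$ concave functions $\Rp\to\mathbb R\cup\{-\infty\}$. For every rational $\delta\in(0,1)$ and $k\ge1$, there is an instance with $n=2^{k+1}+k+2$ and $m=2k+3$ in which $\Psi_\delta$ is not the pointwise maximum of fewer than $4^k=(1-o(1))n^2/4$ quasi-concave functions.
\end{proposition}

\section{Robust Contracts with Unknown Tolerance}\label{sec:unknown}

We now remove the assumption that the principal knows how far from optimal the agent may be.

\subsection{Private Tolerances}

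The agent's tolerance equals $\delta_k$ with a known probability $\lambda_k>0$, where $0<\delta_1<\dots<\delta_K<1$ and $K$ is part of the input. The principal commits to one contract and maximizes
\[
\Phi(p):=\sum_{k\in[K]}\lambda_k\Psi_{\delta_k}(p).
\]
An $\epsilon$-solution is now a pair $(p,v)$ with $\Phi(p)\ge v\ge\sup\Phi-\epsilon$. The problem of \citet{BGCMG25} is the case $K=1$.

\subsection{An Optimal Approximation Scheme}

\begin{theorem}\label{thm:eptas}
A maximizer of $\Phi$ can be computed by solving at most $n\binom{n+K-1}{K}$ LPs. For every $\epsilon>0$, an $\epsilon$-solution can be computed by solving at most $n\,16^{\lceil4/\epsilon\rceil}$ LPs. Each LP has $m+K$ variables and $nK$ constraints besides $p\ge0$.
\end{theorem}
\begin{proof}
Given $a\in\A$ and $\hat w\in\mathbb R^K$, maximize $\sum_k\lambda_kv_k$ over $(p,v_1,\dots,v_K)$, subject to $(p,v_k)$ being feasible for $\LP_{\delta_k}(a,\hat w_k)$ for every $k$. By Lemma~\ref{lem:sound}, the objective at any feasible point is at most $\Phi(p)$. We solve a family of these LPs and return the best solution.

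Fix any contract $p$ and $a\in A(p)$, and let $w_k:=w_{\delta_k}(p)$. By Lemma~\ref{lem:lip}, if $\hat w_k\le w_k$ for all $k$, the LP for $(a,\hat w)$ has value at least
\begin{equation}\label{eq:loss}
\Phi(p)-\sum_k\lambda_k(w_k-\hat w_k).
\end{equation}
The set $A^\delta(p)$ grows with $\delta$, so $w_1\ge\dots\ge w_K$. Moreover, if $b$ attains $\Psi_{\delta_k}(p)$, then $-2\le\nu_b-\delta_k\le w_k<\nu_a\le1$.

For the exact result, note that the LP for $(a,w)$ depends on $w$ only through the sets $\{b\mid\nu_b\le w_k\}$. These form a nested sequence of proper prefixes of the actions sorted by welfare. There are at most $\binom{n+K-1}{K}$ such sequences, and we try each of them with each $a$.

For the approximation, let $Q:=\lceil4/\epsilon\rceil$. Group the indices $k$ by the value of $\lfloor Q(\lambda_1+\dots+\lambda_{k-1})\rfloor$. This gives at most $Q$ groups of consecutive indices. In each group, the indices other than the last have total probability less than $1/Q$. We try every $a$ and every non-increasing $\hat w$ that is constant on groups and whose entries are multiples of $1/Q$ in $[-2,1]$. There are at most $\binom{4Q}{Q}\le16^Q$ such vectors.

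One of them assigns to each group $\{k',\dots,k''\}$ the value $\lfloor Qw_{k''}\rfloor/Q$. It satisfies $\hat w\le w$, and by telescoping
\[
\sum_k\lambda_k(w_k-\hat w_k)\le\frac1Q+\frac1Q\sum_{\text{groups}}(w_{k'}-w_{k''})\le\frac{1+w_1-w_K}{Q}\le\frac4Q\le\epsilon.
\]
The family of LPs does not depend on $p$, so \eqref{eq:loss} completes the proof.
\end{proof}

For the lower bound we use Gap-ETH, as formulated by \citet[Conjecture~2.5]{CCK17}.

\begin{hypothesis}[Gap-ETH]\label{hyp:gap}
For some $\mu\in(0,1)$, no algorithm with running time $O(2^{\mu n_0})$ can take a 3-CNF formula with $n_0$ variables and $O(n_0)$ clauses and distinguish the case in which it is satisfiable from the case in which every assignment satisfies less than a $1-\mu$ fraction of the clauses.
\end{hypothesis}

\begin{theorem}\label{thm:hard}
Let $|\mathcal I|$ be the size of an instance with private tolerance. Unless $\mathsf P=\mathsf{NP}$, no algorithm computes an $\epsilon$-solution in time $\poly(|\mathcal I|,1/\epsilon)$. Under Hypothesis~\ref{hyp:gap}, no algorithm does so in time $2^{o(1/\epsilon)}\poly(|\mathcal I|)$.
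\end{theorem}

The proof, in Appendix~\ref{app:hard}, associates a tolerance and a harmful action with each vertex of a graph. The principal gains by excluding each action at its own tolerance. This can be done cheaply for a set of vertices exactly when the set is independent.

\appendix
\section*{Appendix}

\section{Proofs for Section~\ref{sec:lb}}\label{app:lb}

\paragraph{Parameters}
Let $\rho$ be the power of $1/2$ in $(\sqrt\delta/40,\sqrt\delta/20]$, and set
\[
q:=\frac{1+\delta}2,\quad \theta:=\frac{1-\delta}2,\quad h:=\frac{\theta}{128d^2},\quad
g:=\theta\rho,\quad \phi:=\frac g{4d},\quad \tau:=\frac\phi{8N},\quad \gamma:=\frac{\theta\tau}{4d^2}.
\]
Note that $\theta=1-q=q-\delta$. For $j=0,\dots,N$, let $e_j:=(N+j)\tau$ and $t_j:=\theta\tau(N-j)$, so that $e_0=\phi/8$ and $e_N=\phi/4$. Define
\[
V:=\theta(1-e_{N-1}),\qquad \Gamma:=2d\gamma=\frac{\theta\tau}{2d}=\frac{\theta^2\rho}{64d^2N}.
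\]
Then $\Gamma$ satisfies the bound in Lemma~\ref{lem:red}, and
\begin{equation}\label{eq:flat}
\theta(1-e_{j-1})-t_j=V\qquad\text{for all }j\in[N].
\end{equation}

\paragraph{The instance}
Write $\bar x:=\mathbf 1-x$ for a binary vector $x$, and let $y^0:=\mathbf 1$. The outcomes are $\top,0,1,\dots,d,\bot$. Outcome $\top$ has reward $1$ and all others have reward $0$. The actions are listed below; in each row, $\bot$ receives the remaining probability.
\begin{center}
\begin{tabular}{lcccc}
\toprule
Action & $\top$ & $0$ & $\ell\in[d]$ & Cost\\
\midrule
anchor $a_x$, $x\in X$ & $q$ & $h(1+\phi)$ & $h(1-g\bar x_\ell)$ & $0$\\
trap $b_0$ & $q(1-e_0)$ & $h$ & $h$ & $\delta/2$\\
trap $b_j$, $j\in[N]$ & $q(1-e_j)$ & $h$ & $h(1+g\bar y^j_\ell)$ & $\delta(1-e_j)-\phi t_j$\\
test $s_z$, $z\in Z$ & $q(1-e_N)$ & $h(1+\phi)$ & $h(1-gz_\ell)$ & $\delta(1-e_N)-g\gamma$\\
opt-out $o$ & $0$ & $h(1+\phi)$ & $h$ & $0$\\
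\bottomrule
\end{tabular}
\end{center}
We use three facts, which also show that the instance is well defined.
\begin{enumerate}
\item[(F1)] \emph{Every trap and test has cost in $[\delta/2,\delta]$.} Indeed, $e_j,\phi,t_j,g,\gamma\le\rho\le1/20$ and $\rho^2\le\delta/400$.

\item[(F2)] \emph{Let $F^\circ$ put mass $q$ on $\top$, mass $h$ on each of $0,\dots,d$, and the rest on $\bot$. Then $(1-\rho)F^\circ\le F_b\le(1+\rho)F^\circ$ for every $b\ne o$.} Outside $\bot$, the relative deviations are at most $g\le\rho$. On $\bot$, the absolute deviation is at most $e_N+(d+1)hg\le g/2=\rho\theta/2$, while $F^\circ_\bot=\theta-(d+1)h\ge\theta/2$.

\item[(F3)] \emph{Every non-anchor has at least as much mass on $\bot$ as every anchor.} Compared with an anchor, it has at least $qe_0\ge\phi/16$ less mass on $\top$, no more mass on $0$, and at most $2dhg=\theta\phi/16$ more mass on $[d]$.
\end{enumerate}

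Given a contract $p$, let
\[
\beta:=qp_\top-\delta,\qquad t:=hp_0\ge0,\qquad \xi_\ell:=hp_\ell\ge0\quad(\ell\in[d]).
\]
Define the margin $M_x(b):=\uA(p,a_x)-\uA(p,b)-\delta$. If $M_x(b)\ge0$, then $b$ is excluded. The converse holds when $a_x\in A(p)$. Substituting from the table, and using (F3) to discard the terms in $p_\bot$ from the margins, we get
\begin{align}
M_x(o)&\le\beta-g\,\bar x\cdot\xi,\label{eq:mo}\\
M_x(b_j)&\le e_j\beta+\phi(t-t_j)-g(\bar x+\bar y^j)\cdot\xi &&(j\in[N]),\label{eq:mb}\\
M_x(s_z)&\le e_N\beta+g(z-\bar x)\cdot\xi-g\gamma,\label{eq:ms}\\
\uP(p,b_j)&\le(1-e_j)(\theta-\beta)-t-(\mathbf 1+g\bar y^j)\cdot\xi &&(0\le j\le N).\label{eq:pb}
\end{align}
All four are equalities when $p_\bot=0$.

\begin{lemma}\label{lem:struct}
If $\Psi_\delta(p)>V-\theta\tau=\theta(1-e_N)$, then $o$ is excluded, every best response is an anchor, and $b_0\in A^\delta(p)$.
\end{lemma}
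\begin{proof}
The opt-out action is excluded because $\uP(p,o)\le0$. Let $a\in A(p)$, so that $a\neq o$. Then
\[
F_a\cdot p\le q-\Psi_\delta(p)<\delta+\theta e_N\le2\sqrt\delta.
\]
By (F2), $F^\circ\cdot p\le4\sqrt\delta$. By (F2) again, the expected payments of any two actions other than $o$ differ by at most $8\rho\sqrt\delta<\delta/2$. Together with (F1), this shows that the agent strictly prefers every anchor to every trap and test. Since $b_0$ costs exactly $\delta/2$, it is less than $\delta$ worse than the best anchor.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:red}]
We treat the two cases separately.
\begin{enumerate}
\item Let $(x,j)$ be a witness. Define the contract $p^{x,j}$ by $\beta=0$, $t=t_j$, $\xi_\ell=\gamma x_\ell y^j_\ell$ and $p_\bot=0$. Then $\bar x\cdot\xi=\bar y^j\cdot\xi=0$, and $z\cdot\xi\ge\gamma$ for all $z\in Z$. By \eqref{eq:mo}--\eqref{eq:ms}, the actions $o$, $b_j$ and all tests are excluded. So is each $b_k$ with $k>j$, because
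\[
M_x(b_k)\ge\phi\theta\tau-gd\gamma=0.
\]
By \eqref{eq:flat} and \eqref{eq:pb}, each remaining trap gives the principal at least $V-2d\gamma$. Each anchor gives at least $\theta-(1+\phi)t_j-d\gamma$. This is at least $V-d\gamma$, by \eqref{eq:flat} and $\phi t_j\le\theta e_{j-1}$. Hence $\Psi_\delta(p^{x,j})\ge V-\Gamma$.

\item Suppose that there is no witness and that $\Psi_\delta(p)>V-2\Gamma$ for some $p$. Since $2\Gamma\le\theta\tau$, Lemma~\ref{lem:struct} applies. Let $a_x\in A(p)$. As $o$ is excluded, \eqref{eq:mo} gives $\beta\ge0$. The tests and $b_N$ then give the principal at most $\theta(1-e_N)<\Psi_\delta(p)$, so they are excluded. Since $b_0$ is not excluded, there is a $j\in[N]$ such that $b_j$ is excluded and $b_{j-1}$ is not.

The pair $(x,j)$ is not a witness, so some $z\in Z$ satisfies $z\le\bar x+\bar y^j$ coordinatewise. Adding \eqref{eq:mb} and \eqref{eq:ms}, and using $e_j+e_N\le\phi/2$, we obtain
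\[
0\le M_x(b_j)+M_x(s_z)\le\phi\,(\beta/2+t-t_j)-g\gamma.
\]
Thus $\beta/2+t-t_j\ge g\gamma/\phi=2\Gamma$. Now \eqref{eq:flat}, \eqref{eq:pb} and $e_{j-1}\le1/2$ give
\[
\Psi_\delta(p)\le\uP(p,b_{j-1})\le V+t_j-\beta/2-t\le V-2\Gamma,
\]
a contradiction.\qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Suppose that such an algorithm exists. Take sets $X,Y,Z$ of size $n_0$ in dimension $d\ge2$, and let
\[
n:=3n_0+2,\qquad \delta:=\delta(n),\qquad N:=\left\lfloor\frac{(1-\bar\delta)^2n^\kappa}{10240\,d^2}\right\rfloor\le n_0.
\]
If $N=0$, then $n\le\poly(d)$, and exhaustive search takes time $\poly(d)$.

Otherwise, cover $Y$ by $\lceil n_0/N\rceil=O(n^{1-\kappa}d^2)$ groups of $N$ vectors. Apply Lemma~\ref{lem:red} to $X$, $Z$ and each group. Duplicate an action until there are exactly $n$ actions, which does not change $\Psi_\delta$. These instances have $m,L\le\poly(d,\log n)$ and $\Gamma>\sqrt\delta\,n^{-\kappa}$. Hence the value $v$ returned by the algorithm exceeds $V-2\Gamma$ if and only if the group has a witness.

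The $\forall\forall\exists$-OV instance is positive if and only if no group has a witness. The total time is
\[
O(n^{1-\kappa}d^2)\cdot n^{2+\kappa-\eta}\,\poly(d,\log n)\le n_0^{3-\eta/2}\,\poly(d),
\]
contradicting Hypothesis~\ref{hyp:ov}. The claim about $0$-solutions follows from the case $\kappa=1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:pieces}]
For $w<\nu_a$, let $f_{a,w}(p)$ be the largest $v$ such that $(p,v)$ is feasible for $\LP_\delta(a,w)$, or $-\infty$ if there is none. These functions are concave, and their maximum is $\Psi_\delta$ by Lemmas~\ref{lem:sound} and~\ref{lem:lip}. For each $a$, at most $1+|\{b\mid\nu_b<\nu_a\}|$ of them are distinct. This proves the first claim.

For the second, use the instance above with $d=2k$, $N=2^k$ and $y^j=\mathbf 1$ for all $j$. Let $X=\{(u,\bar u)\mid u\in\{0,1\}^k\}$, and let $Z$ consist of the indicator vectors of $\{i,k+i\}$ for $i\in[k]$. All $4^k$ pairs $(x,j)$ are witnesses, so $\Psi_\delta(p^{x,j})\ge V-\Gamma$ for each of them.

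If fewer than $4^k$ quasi-concave functions sufficed, one of them would equal $\Psi_\delta$ at two distinct contracts $p^{x,j}$ and $p^{x',j'}$. Then $\Psi_\delta\ge V-\Gamma$ on the segment joining them. Along this segment $\beta=p_\bot=0$, and Lemma~\ref{lem:struct} applies.
\begin{itemize}
\item If $x\ne x'$, then at the midpoint $\xi$ has more than $k$ nonzero entries. By \eqref{eq:mo}, the margin of $o$ is negative for every anchor. As the best response is an anchor, $o$ is not excluded, a contradiction.
\item If $x=x'$ and $j<j'$, consider the point with $t=t_j-\theta\tau/2$. By \eqref{eq:mb}, the margin of $b_j$ is negative for every anchor, so $b_j$ is not excluded. By \eqref{eq:flat} and \eqref{eq:pb}, it gives the principal at most $V-\theta\tau/2<V-\Gamma$, a contradiction.\qedhere
\end{itemize}
\end{proof}

\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

The parameters in this appendix are independent of those in Appendix~\ref{app:lb}.

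\paragraph{The instance}
Let $G$ be a graph on $[J]$ with independence number $\alpha(G)$. Fix a partition of $[J]$ into $R$ blocks and a rational $\zeta\in(0,1]$. Let $\mathcal S$ be the family of nonempty independent sets that lie within a single block. For $k\in[J]$ and $S\in\mathcal S$, define
\[
\chi_k(S):=\begin{cases}1&\text{if }k\in S,\\-1&\text{if $S$ contains a neighbor of $k$},\\0&\text{otherwise,}\end{cases}
\]
and let $\chi_0:=0$. If $k$ and $\ell$ are adjacent, then $\chi_k+\chi_\ell\le0$ coordinatewise. Set
\[
\theta:=\frac38,\quad\sigma:=\frac\zeta{96R},\quad\tau:=\frac\sigma J,\quad\gamma:=4\theta\sigma\tau,\quad\Delta:=\frac1{16J},\quad h:=\frac\tau{2|\mathcal S|}.
\]
Note that $4\theta\tau\le\Delta$ and $(R+1)\gamma\le\Delta$. The tolerances are $\delta_k:=(J+k-1)\Delta$ for $k\in[J+1]$. The largest one, $\delta_{J+1}=1/8$, has probability $1/2$. Each of the others has probability $1/(2J)$.

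The outcomes are $\top$, $\bot$ and the members of $\mathcal S$. Outcome $\top$ has reward $1$ and all others have reward $0$. For $k=0,\dots,J$, action $b_k$ puts mass $(1-k\tau)/2$ on $\top$ and mass $h(2-\chi_k(S))$ on each $S$. The opt-out action $o$ puts no mass on $\top$ and mass $2h$ on each $S$. The remaining mass goes to $\bot$. Actions $o$ and $b_0$ have zero cost. For $k\ge1$, action $b_k$ costs $\delta_k-k\tau/8-\gamma\ge1/32$.

Given a contract $p$, let $\beta:=p_\top/2-1/8$, $\xi_S:=hp_S$ and $\Xi:=\sum_S\xi_S$. By the choice of $h$, no action has less mass on $\bot$ than $b_0$. Therefore
\begin{align}
\uA(p,b_0)-\uA(p,o)&\le1/8+\beta,\label{eq:ro}\\
\uA(p,b_0)-\uA(p,b_k)&\le\delta_k-\gamma+k\tau\beta+\chi_k\cdot\xi&&(k\in[J]),\label{eq:rb}\\
\uP(p,b_k)&\le(1-k\tau)(\theta-\beta)-2\Xi+\chi_k\cdot\xi&&(0\le k\le J),\label{eq:up}
\end{align}
with equality when $p_\bot=0$. Finally, let
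\[
V_0:=\frac1{2J}\sum_{k\in[J]}\theta(1-k\tau)+\frac12\,\theta(1-J\tau).
\]
Then $V_0\ge\theta(1-\sigma)>\theta-1/32>1/4$.

\begin{lemma}\label{lem:is}
In this instance,
\[
V_0+\frac{\theta\tau}2\left(\frac{\alpha(G)}J-\frac\zeta4\right)\le\max_{p}\Phi(p)\le V_0+\frac{\theta\tau}2\cdot\frac{\alpha(G)}J.
\]
\end{lemma}
\begin{proof}
We prove the two inequalities in turn.
\begin{enumerate}
\item Let $I$ be a maximum independent set. Put $\beta=p_\bot=0$. Put $\xi_S=\gamma$ if $S$ is the intersection of $I$ with a block, and $\xi_S=0$ otherwise. Then $\Xi\le R\gamma$.

By \eqref{eq:ro}, action $o$ is excluded at every tolerance. The difference in \eqref{eq:rb} is at least $\delta_k-(R+1)\gamma\ge\delta_k-\Delta$, and it equals $\delta_k$ for $k\in I$. So at tolerance $\delta_k$, every $b_\ell$ with $\ell>k$ is excluded, and so is $b_k$ if $k\in I$. By \eqref{eq:up}, $\uP(p,b_\ell)\ge\theta(1-\ell\tau)-3R\gamma$ for all $\ell$. Hence
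\[
\Phi(p)\ge V_0+\frac{\theta\tau|I|}{2J}-3R\gamma.
\]
The first inequality follows because $3R\gamma=\theta\tau\zeta/8$.

\item It suffices to consider a contract $p$ with $\Phi(p)>V_0$. The principal never gets more than $1/2$. So $o$ is excluded at tolerance $1/8$, since otherwise $\Phi(p)\le1/4$. A best response $a$ therefore satisfies $a\ne o$ and $\uA(p,a)\ge1/8$, which gives $\Phi(p)\le\uP(p,a)\le\theta-c_a$. This forces $a=b_0$, and then \eqref{eq:ro} gives $\beta\ge0$.

Next we bound $B:=\beta+\Xi$. By \eqref{eq:rb}, each $b_\ell$ with $\ell\ge1$ is less than $\delta_\ell+B$ from optimal. By \eqref{eq:up}, $\uP(p,b_\ell)\le\theta(1-\ell\tau)-B/2$ for all $\ell\ge0$. Let $i:=\lfloor B/\Delta\rfloor+1$. For every $k\in[J+1]$, the action $b_{\max\{k-i,0\}}$ lies in $A^{\delta_k}(p)$. Using $\theta\tau/\Delta\le1/4$, we get
\begin{equation}\label{eq:psi}
\Psi_{\delta_k}(p)\le\theta\big(1-(k-i)\tau\big)-\frac B2\le\theta\big(1-(k-1)\tau\big)-\frac B4.
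\end{equation}
Averaging over the prior gives $V_0<\Phi(p)\le V_0+\theta\tau/2-B/4$. Hence $\beta\le B<2\theta\tau$, and so $k\tau\beta<\gamma$ for all $k\in[J]$.

Let $I:=\{k\in[J]\mid b_k\notin A^{\delta_k}(p)\}$. By \eqref{eq:rb}, every $k\in I$ satisfies $\chi_k\cdot\xi\ge\gamma-k\tau\beta>0$. Adjacent vertices have $(\chi_k+\chi_\ell)\cdot\xi\le0$, so $I$ is independent. For $k\in[J]\setminus I$, we have $\Psi_{\delta_k}(p)\le\theta(1-k\tau)$. Applying \eqref{eq:psi} to $k\in I\cup\{J+1\}$, we conclude that $\Phi(p)\le V_0+\theta\tau|I|/(2J)$.\qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $\epsilon:=\theta\tau\zeta/8$, so that $1/\epsilon=\Theta(RJ/\zeta^2)$. By Lemma~\ref{lem:is}, every $\epsilon$-solution $(p,v)$ satisfies
\begin{equation}\label{eq:est}
\frac{\alpha(G)}J-\frac\zeta2\le\frac{2(v-V_0)}{\theta\tau}\le\frac{\alpha(G)}J.
\end{equation}
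With singleton blocks and $\zeta=1/J$, both the size of the instance and $1/\epsilon$ are polynomial in $J$, and \eqref{eq:est} determines $\alpha(G)$. This proves the first claim.

For the second, take a formula as in Hypothesis~\ref{hyp:gap}, and repeat literals so that each clause has exactly three. Following \citet{Karp72}, create one vertex per occurrence of a literal. Join two vertices if they are in the same clause or are contradictory. Then $J=O(n_0)$, and $\alpha(G)$ is the largest number of clauses that can be satisfied together. The two cases become $\alpha(G)/J=1/3$ and $\alpha(G)/J<(1-\mu)/3$, which \eqref{eq:est} distinguishes for $\zeta=\mu/3$.

Suppose that an $\epsilon$-solution can be found in time $2^{o(1/\epsilon)}|\mathcal I|^C$. Use a constant number $R$ of blocks, each of size at most $\lceil J/R\rceil$. Then $1/\epsilon=\Theta(J)$, and the instance can be built in time $2^{J/R}\poly(J)$. The total time is $2^{o(J)+(C+1)J/R}\poly(n_0)$. For a large enough constant $R$, this is $O(2^{\mu n_0})$, contradicting Hypothesis~\ref{hyp:gap}.
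\end{proof}

\end{document}
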